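\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,booktabs}
\usepackage[numbers]{natbib}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\CVaR}{\mathrm{CVaR}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}
\allowdisplaybreaks

\title{On the Memory Requirements of Risk-Averse Policies\\ with Expected Conditional Risk Measures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Expected Conditional Risk Measures (ECRMs) make risk-averse reinforcement learning tractable, provided that the policy carries a threshold from one step to the next. Existing guarantees use a number of thresholds that is linear in the effective horizon $H=1/(1-\gamma)$, and it is not known how much of this memory is needed. In this paper, we determine the tradeoff between memory and relative performance for mean-CVaR ECRMs. The critical number of memory states is of order $\log H$. With $m=o(\log H)$ states, no controller, however it uses them, has a better asymptotic guarantee than a policy that ignores risk. With $m\sim(\log H)/\kappa$ states, the best set of thresholds has an approximation ratio that we compute exactly; for CVaR at level $\alpha$ it is $\log(1-\alpha+\alpha e^{\kappa})/(\alpha\kappa)$. Arbitrary controllers reduce the corresponding relative loss by at most a universal constant factor, and not at all in the limit $\alpha\to0$. Furthermore, unless $\mathrm{P}=\mathrm{NP}$, risk-neutral planning is an optimal polynomial-time approximation algorithm for the best Markov policy, although the history-dependent optimum is computable in polynomial time.
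\end{abstract}

\noindent{\bf Keywords:} Reinforcement Learning, Coherent Risk Measures, Finite-State Controllers, Hardness of Approximation

\section{Introduction}
In a risk-neutral Markov decision process (MDP), an optimal policy only needs to see the current state \citep{puterman}. Whether this remains true under risk aversion depends on how risk is measured. Nested Markov risk measures admit optimal Markov policies \citep{ruszczynski}. The Conditional Value-at-Risk (CVaR) of the total cost does not \citep{bauerle}, and the memory needed to optimize such static criteria exactly has been studied in \citep{kretinsky,meggendorfer}. Expected conditional risk measures (ECRMs) \citep{homem} are a third option. For the mean-CVaR ECRM, Yu and Shen \citep{yushen} gave a risk-neutral reformulation in which each step announces a threshold for the next cost. Yu and Ying \citep{yuying}, who adopt ECRMs because static criteria lead to history dependence, proved that natural policy gradient (NPG) methods converge globally on this reformulation. The threshold is itself a memory of the past, however, and their discretization bound gives it a number of values that is linear in $H=1/(1-\gamma)$. We ask how much memory an ECRM really requires, when a controller may store whatever it likes and is judged by the ECRM itself. Lower bounds on memory \citep{kutay} and hardness results for memoryless policies \citep{littman} are known for partially observed problems. We are not aware of either kind of result for ECRMs, where the state is fully observed.

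We make three contributions. First, we find the exact asymptotic approximation ratio of the best set of $m$ thresholds. It is attained by a shifted geometric grid, so $O(\log H)$ thresholds give any fixed relative accuracy. Second, and this is our main result, we prove a lower bound for all randomized, time-dependent controllers with $m$ memory states. It matches the relative loss of the grid up to a universal constant, and matches it exactly in two limits. In particular, $o(\log H)$ memory states are worth nothing in the worst case. We also find the optimal order of the additive loss, which sharpens Proposition~1 of \citep{yuying}. Third, we determine the exact threshold of polynomial-time approximability of the best Markov policy. The second and third contributions rest on an amplification lemma, which turns a small regret in a single transition into a gap in the whole objective.

\section{Preliminaries}\label{sec:pre}
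Let $M=(\mathcal S,\mathcal A,C,P,\gamma,\rho)$ be an MDP with finite state and action spaces, deterministic costs $C(s,a)\in[0,1]$, transition kernel $P$, discount factor $\gamma\in(0,1)$ and initial distribution $\rho$. Our examples have state-dependent action sets, which can be made identical by duplicating actions.

\paragraph{Notation.} We write $c_t=C(s_t,a_t)$, $H=1/(1-\gamma)$, $[x]_+=\max\{x,0\}$ and $[m]=\{1,\dots,m\}$. Logarithms are natural.

\subsection{One-Step Risk Measures}
Fix $\lambda\in(0,1]$ and $\alpha\in(0,1)$. For a random cost $Z\in[0,1]$, let $\varrho(Z)=(1-\lambda)\E Z+\lambda\CVaR_\alpha(Z)$, where $\CVaR_\alpha$ is the mean of the upper $\alpha$-tail. By \citep{rockafellar},
\begin{equation}\label{eq:RU}
\varrho(Z)=\min_{\eta\ge0}\E\psi_\eta(Z),\qquad
\psi_\eta(c):=\lambda\eta+\frac{\lambda}{\alpha}[c-\eta]_++(1-\lambda)c .
\end{equation}
The minimum is attained at the Value-at-Risk $v$, which satisfies $\Pr(Z>v)\le\alpha\le\Pr(Z\ge v)$. As a minimum of expectations, $\varrho$ is concave in the law of $Z$. Moreover,
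\begin{equation}\label{eq:L}
\E Z\le\varrho(Z)\le L\,\E Z,\qquad L:=1-\lambda+\lambda/\alpha>1,
\end{equation}
with equality on the right when $\Pr(Z>0)\le\alpha$.

\subsection{Finite-State Controllers and Expected Conditional Risk Measures}
An \emph{$m$-state controller} has a memory $z_t\in[m]$ with $z_1=1$, and draws $(a_t,z_{t+1})\sim\pi_t(\cdot,\cdot|s_t,z_t)$. The kernels $\pi_t$ are arbitrary and may depend on $t$. Thus $m=1$ gives all randomized nonstationary Markov policies. Let $\cF_t$ be generated by the states and actions up to time $t$ and the memory up to time $t+1$. The ECRM objective of a policy is
\begin{equation}\label{eq:J}
J^\pi=\E c_1+\sum_{t\ge2}\gamma^{t-1}\E\big[\varrho(c_t|\cF_{t-1})\big].
\end{equation}
For deterministic policies this is the objective of \citep{yuying}. For randomized policies, conditioning only on past states can only increase \eqref{eq:J}, by concavity. Our upper bounds use deterministic policies, so all results hold under either convention. Let $J^*$ be the infimum of \eqref{eq:J} over all policies with unrestricted memory, and $J_m^*$ the infimum over $m$-state controllers.

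For a finite set $\cH\subset[0,1]$ of thresholds, the reformulation of \citep{yushen,yuying} is
\begin{equation}\label{eq:lift}
\widehat J_{\cH}=\min\ \E\Big[c_1+\sum_{t\ge2}\gamma^{t-1}\psi_{\eta_t}(c_t)\Big],
\end{equation}
where $\eta_t\in\cH$ is chosen at time $t-1$ together with $a_{t-1}$. We call \eqref{eq:lift} the \emph{lifted problem}. The next proposition collects its standard properties; see Appendix~\ref{app:pre} for the proof.

\begin{proposition}[Basic Comparisons]\label{prop:basic}
We have $J^*\le J^*_{|\cH|}\le\widehat J_{\cH}$, with equality if $\cH$ contains all values of $C$. In particular, $J^*$ is attained, and for rational data it is computable in polynomial time. Moreover, $\widehat J_{\{0\}}\le LJ^*$, and every risk-neutral optimal policy satisfies $J^\pi\le LJ^*$.
\end{proposition}

We measure the price of limited memory by
\[
R_m(\gamma)=\sup_M\frac{J_m^*}{J^*},\qquad
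\widehat R_m(\gamma)=\sup_M\inf_{|\cH|\le m}\frac{\widehat J_{\cH}}{J^*}.
\]
The suprema range over finite MDPs with discount factor $\gamma$ and $J^*\ge1$, that is, whose optimal total is at least one maximal one-step cost. Proposition~\ref{prop:basic} gives $1\le R_m\le\widehat R_m\le L$. The ratio $L$ is the guarantee obtained by ignoring risk.

\section{Memory Requirements of Risk-Averse Policies}\label{sec:main}
For $\beta\in(0,1]$ and $\kappa>0$, define
\[
\phi_\beta(\kappa)=\frac{\log(1-\beta+\beta e^\kappa)}{\beta\kappa},\qquad
\Phi(\kappa)=1+\max_{q\in[\alpha,1]}\frac{\lambda\,(\phi_{\alpha/q}(\kappa)-1)}{\lambda+(1-\lambda)q}.
\]
The function $\phi_\beta$ arises from the identity
\begin{equation}\label{eq:integral}
\phi_\beta(\kappa)-1=\frac1\kappa\int_0^\kappa\min\Big\{e^s-1,\ \Big(\frac1\beta-1\Big)(1-e^{s-\kappa})\Big\}\,ds .
\end{equation}
Indeed, the two terms cross at $s^*=\kappa-\log(1-\beta+\beta e^\kappa)$, and the integral equals $(\kappa-s^*)/\beta-\kappa$. By \eqref{eq:integral}, $\phi_\beta$ decreases in $\beta$ and $\phi_\beta(\kappa)\le\min\{1/\beta,(e^\kappa-1)/\kappa\}$. Consequently $\Phi=\phi_\alpha$ when $\lambda=1$, and in general $\Phi(\kappa)\le(e^\kappa-1)/\kappa$. Since $1<\phi_\beta<1/\beta$ for $\beta<1$, and
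\begin{equation}\label{eq:qL}
\frac{\lambda(q/\alpha-1)}{\lambda+(1-\lambda)q}\le L-1\qquad(\alpha\le q\le1),
\end{equation}
we also have $1<\Phi(\kappa)<L$. The function $\Phi$ extends continuously to $[0,\infty]$ with $\Phi(0)=1$ and $\Phi(\infty)=L$.

A sequence of pairs $(\gamma,m)$ is in \emph{regime $\kappa\in[0,\infty]$} if $H\to\infty$ and $(\log H)/m\to\kappa$. Proofs not given in this section are in Appendix~\ref{app:main}.

\subsection{Policies that Store a Threshold}
We first round a single threshold. Randomly shifted geometric grids are a standard device in approximation and online algorithms \citep{chrobak}. Here the threshold may be rounded in either direction, at different prices.

\begin{lemma}\label{lem:round}
Let $u$ be uniform on $[0,1)$ and let $\mathcal G_u=\{0\}\cup\{e^{\kappa(u-j)}:j\in\mathbb Z\}$. Every random cost $Z\in[0,1]$ satisfies $\E_u\min_{\eta\in\mathcal G_u}\E\psi_\eta(Z)\le\Phi(\kappa)\varrho(Z)$.
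\end{lemma}

\begin{theorem}[Optimal Threshold Sets]\label{thm:grid}
For $\kappa>0$ and $m\ge2$, let $\cH_u=\{\min(1,e^{\kappa(u-j)}):0\le j<m\}$, with $u$ uniform on $[0,1)$. Every MDP satisfies
\begin{equation}\label{eq:upper}
J_m^*\le\E_u\widehat J_{\cH_u}\le\Phi(\kappa)J^*+\lambda He^{-\kappa(m-2)} .
\end{equation}
Moreover, $\widehat R_m(\gamma)\to\Phi(\kappa)$ in every regime $\kappa\in[0,\infty]$.
\end{theorem}

The distribution of $\cH_u$ does not depend on the MDP, whereas the matching lower bound allows $\cH$ to be tailored to it.

\begin{remark}[Size of the NPG problem]
The NPG updates of \citep{yuying} are defined for any finite $\cH$ and use a policy table with $O(|\mathcal S||\mathcal A||\cH|^2)$ entries. At a fixed relative accuracy, Theorem~\ref{thm:grid} reduces the factor $|\cH|^2$ from order $H^2$ to order $\log^2H$. The uniform grid $\{i/I\}$ cannot achieve this. If $C\equiv1/H$ and $I\le\alpha H$, then $J^*=1$, while $\psi_\eta(1/H)\ge L/H$ at every grid point.
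\end{remark}

\subsection{Policies with Arbitrary Memory}
Theorem~\ref{thm:grid} does not limit general controllers. The lifted objective overestimates \eqref{eq:J}, sometimes even in MDPs with no decisions. Also, a memory state need not represent one threshold: it could serve many cost scales at once and leave the next state to tell them apart. Our main theorem shows that these freedoms gain little. Let $\underline R(\kappa)$ and $\overline R(\kappa)$ be the infimum and supremum of the limit points of $R_m(\gamma)$ over sequences in regime $\kappa$.

\begin{theorem}[Price of Limited Memory]\label{thm:main}
There is a universal constant $c_0>0$ such that the following hold for all $\lambda\in(0,1]$.
\begin{itemize}
\item[(i)] For all $\alpha\in(0,1)$ and $\kappa\in[0,\infty)$,
\[
1+c_0(\Phi(\kappa)-1)\le\underline R(\kappa)\le\overline R(\kappa)\le\Phi(\kappa).
\]
\item[(ii)] For all $\alpha\in(0,1)$, $\underline R(\infty)=\overline R(\infty)=L$.
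\item[(iii)] For all $\kappa\in(0,\infty)$, both $\underline R(\kappa)$ and $\overline R(\kappa)$ tend to $(e^\kappa-1)/\kappa$ as $\alpha\to0$.
\end{itemize}
The lower bounds in (ii) and (iii) hold for MDPs with two actions.
\end{theorem}

\begin{remark}[The critical amount of memory]
Fix $\lambda$ and $\alpha$ and let $H\to\infty$. Passing to subsequences, Theorem~\ref{thm:main} gives
\[
R_m(\gamma)\to1\iff\frac{m}{\log H}\to\infty,\qquad
R_m(\gamma)\to L\iff\frac{m}{\log H}\to0 .
\]
In particular, no fixed amount of memory improves on the risk-neutral guarantee uniformly in the horizon. Since $\Phi(\kappa)-1=\Theta(\kappa)$ as $\kappa\to0$, a ratio of $1+\epsilon$ takes $\Theta(\epsilon^{-1}\log H)$ states, for small fixed $\epsilon$ and large $H$.
\end{remark}

The proof uses the following object. A \emph{one-round problem} consists of a finite set of contexts with a distribution $\nu$, a finite set of outcomes, and, for each context $x$, a nonempty finite set $\mathcal P_x$ of distributions on outcomes. (These sets are singletons until Section~\ref{sec:hard}.) Each action $a$ at an outcome $y$ has a cost $c(y,a)\in[0,1]$ and a \emph{rebate} $r(y,a)\in[0,Lc(y,a)]$. A \emph{null} outcome has zero cost and rebate. A \emph{rule} $d$ selects an action at every outcome. Its gain under $p\in\mathcal P_x$, and the best gain available with $m$ rules, are
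\[
G(p,d)=\E_{y\sim p}\,r(y,d(y))-\varrho_{y\sim p}\big(c(y,d(y))\big),\qquad
g_m=\max_{d_1,\dots,d_m}\E_{x\sim\nu}\max_{p\in\mathcal P_x,\,j\in[m]}G(p,d_j).
\]
The view of a memory state as an index into a menu of rules also appears in \citep{menu}. A \emph{plan} chooses a distribution and a rule for each context. Averaging the two terms of $G$ over $\nu$ gives its \emph{mean rebate} $\bar r$ and \emph{mean risk} $b$. By \eqref{eq:L}, $\bar r\le Lb$.

The inequality $g_m\le\bar r-Rb$ says that $m$ rules have regret at least $(R-1)b$ against the plan. This regret can be far smaller than the rebates at stake. The next lemma nevertheless converts it into a ratio $R$ for the entire objective.

\begin{lemma}[Amplification]\label{lem:amp}
Take a one-round problem and numbers $b\in(0,1]$, $\bar r\in[0,Lb]$, $R\in[1,L]$, $\epsilon\in(0,1/2]$. For every $\gamma$ with $H\ge10L\epsilon^{-1-L/R}/b$, there is an MDP with the following properties.
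\begin{itemize}
\item[(a)] If $g_m\le\bar r-Rb$, then $J^*_m\ge2L(1-\epsilon)$ and $J^*\ge1$.
\item[(b)] If some plan with $m'$ distinct rules has mean rebate $\bar r$ and mean risk $b$, then $J^*_{m'}\le2L(1/R+\epsilon)$.
\end{itemize}
The MDP consists of $\lceil2\epsilon^{-L/R}/b\rceil$ copies of the one-round problem.
\end{lemma}

\begin{proof}
Let $T=\lceil2\epsilon^{-L/R}/b\rceil$ and $v_k=2L+k\bar r\le L(2+kb)$. Since $Tb\le3\epsilon^{-L/R}$, the assumption on $H$ gives $v_T\le H$ and $\gamma^{3T+1}\ge1-(3T+1)/H\ge1-\epsilon$.

The MDP has states $o_0,\dots,o_T$ and starts at $o_0$. For $k<T$, round $k$ has three steps.
\begin{enumerate}
\item From $o_k$, move to $(k,x)$ with $x\sim\nu$, at no cost.
\item At $(k,x)$, choose $p\in\mathcal P_x$ and move to $(k,y)$ with $y\sim p$, at no cost.
\item At $(k,y)$, choose $a$ and pay $c(y,a)$. Move to a cost-free absorbing state with probability $(r(y,a)+Rb)/v_{k+1}\le1$, and otherwise to $o_{k+1}$.
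\end{enumerate}
From $o_T$, move at no cost to an absorbing state that costs $v_T/H$ per step. Payments therefore buy chances to escape a final penalty $v_T$.

Fix a policy. Let $\omega_k$ be the probability of reaching $o_k$. Conditionally on reaching it, let $r_k$ be the expected rebate in round $k$ and $b_k$ the expectation of $\varrho(c_{3k+3}|\cF_{3k+2})$. Rounds with $\omega_k=0$ contribute nothing below. The final costs are known one step ahead, so
\begin{equation}\label{eq:U}
(1-\epsilon)U\le J^\pi\le U,\quad U:=\sum_{k<T}\omega_kb_k+\omega_Tv_T,\qquad
\omega_{k+1}v_{k+1}=\omega_k(v_k+\bar r-r_k-Rb).
\end{equation}

For (a), consider an $m$-state controller in round $k$. For each $j\in[m]$, draw a random rule $d_j$, where $d_j(y)$ follows the action marginal of $\pi_{3k+3}(\cdot,\cdot|(k,y),j)$. Given $\cF_{3k+2}$, the context $x$, the choice $p$ and the memory $j=z_{3k+3}$ are known. The law of the outcome and action is then the mixture, over $d_j$, of their laws under $(p,d_j)$. By concavity of $\varrho$, the conditional rebate minus the conditional risk is at most
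\[
\E_{d_j}G(p,d_j)\le\E_{d_1,\dots,d_m}\max_{p'\in\mathcal P_x,\,j'\in[m]}G(p',d_{j'}).
\]
The right side depends on the history only through $x$. Averaging over $x\sim\nu$ gives $r_k-b_k\le g_m\le\bar r-Rb$. By \eqref{eq:U}, $\omega_kb_k+\omega_{k+1}v_{k+1}\ge\omega_kv_k$. Summing over $k$ gives $U\ge v_0=2L$. Proposition~\ref{prop:basic} then gives $J^*\ge J_m^*/L\ge1$.

For (b), follow the plan in every round, storing the index of its rule in memory. Then $r_k=\bar r$, $b_k=b$ and $\omega_{k+1}v_{k+1}=\omega_k(v_k-Rb)$. Summing gives $b\sum_{k<T}\omega_k\le v_0/R$. Multiplying gives
\[
\frac{\omega_Tv_T}{v_0}=\prod_{k<T}\Big(1-\frac{Rb}{v_k}\Big)\le\exp\Big(-\frac RL\sum_{k<T}\frac b{2+kb}\Big)\le\Big(1+\frac{Tb}2\Big)^{-R/L}\le\epsilon .
\]
Hence $U\le2L(1/R+\epsilon)$.
\end{proof}

It suffices to construct one-round problems for pure CVaR. For $\beta\in(0,1)$, consider one-round problems with $\varrho=\CVaR_\beta$ and $L=1/\beta$. Call $R\in[1,1/\beta]$ \emph{attainable} at $(\beta,\kappa)$ if, for every $m$, one of them has a plan with $b\ge e^{-\kappa m}$ and $g_m\le\bar r-Rb$. Let $\Gamma(\beta,\kappa)$ be the supremum of the attainable values.

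\begin{lemma}[Hard One-Round Problems]\label{lem:gadget}
With $c_0=10^{-4}$,
\begin{itemize}
\item[(a)] $\Gamma(\beta,\kappa)-1\ge c_0(\phi_\beta(\kappa)-1)$ for all $\beta\in(0,1)$ and $\kappa>0$;
\item[(b)] $\lim_{\kappa\to\infty}\Gamma(\beta,\kappa)=1/\beta$;
\item[(c)] $\liminf_{\beta\to0}\Gamma(\beta,\kappa)\ge(e^\kappa-1)/\kappa$.
\end{itemize}
The problems for (b) and (c) have at most two actions per outcome and no choice of distribution.
\end{lemma}

In these problems each context has its own cost scale. For (b) and (c), each context also reaches outcomes of larger scales with small probability, where a payment counts as a tail loss. A rule is then useful only near the largest scale at which it pays. This is what prevents one memory state from serving distant scales.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The upper bounds follow from Theorem~\ref{thm:grid}, since $R_m\le\widehat R_m$ and $\Phi(\kappa)\le(e^\kappa-1)/\kappa$. This also settles $\kappa=0$.

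Let $0<\kappa'<\kappa\le\infty$, $q\in(\alpha,1]$ and $\beta=\alpha/q$, and let $R$ be attainable at $(\beta,\kappa')$. We convert the corresponding problem for $\CVaR_\beta$ into one for $\varrho$. Replace the outcome by a null outcome with probability $1-q$, and replace each rebate $r$ by $(1-\lambda)c+\lambda r/q\le Lc$. If $Z$ and $Z'$ are the old and new costs under a rule, then $\E Z'=q\E Z$, and \eqref{eq:RU} gives $\CVaR_\alpha(Z')=\CVaR_\beta(Z)$. Every gain is therefore multiplied by $\lambda$. The new mean risk $b'$ of the plan satisfies
\[
\lambda e^{-\kappa'm}\le\lambda b\le b'\le(\lambda+(1-\lambda)q)\,b .
\]
The new regret is at least $\lambda(R-1)b\ge(R'-1)b'$, where
\[
R'=1+\frac{\lambda(R-1)}{\lambda+(1-\lambda)q},
\]
and $R'\le L$ by \eqref{eq:qL}. In regime $\kappa$ we have $He^{-\kappa'm}\to\infty$. For any fixed $\epsilon$, Lemma~\ref{lem:amp} thus applies eventually and gives $R_m(\gamma)\ge(1-\epsilon)/(1/R'+\epsilon)$. Letting $\epsilon\to0$ and taking the supremum over $R$,
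\begin{equation}\label{eq:transfer}
\underline R(\kappa)\ge1+\frac{\lambda\,(\Gamma(\alpha/q,\kappa')-1)}{\lambda+(1-\lambda)q}.
\end{equation}
For Assertion (i), insert Lemma~\ref{lem:gadget}(a) in \eqref{eq:transfer}, take the supremum over $q$ and let $\kappa'\uparrow\kappa$. For Assertion (ii), take $q=1$, let $\kappa'\to\infty$ and use Lemma~\ref{lem:gadget}(b). For Assertion (iii), take $q=\sqrt\alpha$, let $\alpha\to0$ using Lemma~\ref{lem:gadget}(c), and then let $\kappa'\uparrow\kappa$.
\end{proof}

For additive error, Proposition~1 of \citep{yuying} bounds the loss of the uniform grid with $m$ points by $\lambda\gamma(1+1/\alpha)H/(m-1)$. The factor $1/\alpha$ can be removed, and the remaining order is optimal among all controllers.

\begin{proposition}[Additive Loss]\label{prop:add}
For $\gamma\ge1/2$ and $m\ge2$, with the supremum over all MDPs with discount factor $\gamma$,
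\[
\frac{\lambda(1-\alpha)H}{640\,m}\le\sup_M\,(J_m^*-J^*)\le\frac{\lambda(1-\alpha)H}{m-1}.
\]
\end{proposition}

\subsection{Policies without Memory}\label{sec:hard}
One might accept the loss in Theorem~\ref{thm:main} and look for the best Markov policy, for example by running a gradient method directly on \eqref{eq:J}. By Proposition~\ref{prop:basic}, risk-neutral planning finds a Markov policy within a factor $L$ of $J_1^*$. No efficient method has a better guarantee unless $\mathrm P=\mathrm{NP}$.

\begin{theorem}[Optimal Inapproximability of Markov Policies]\label{thm:hard}
Fix rational $\lambda\in(0,1]$ and $\alpha\in(0,1)$, and let $0<\epsilon<L-1$. There is a rational $\gamma\in(0,1)$ such that approximating $J_1^*$ within a factor $L-\epsilon$ is NP-hard on MDPs with discount factor $\gamma$. The same holds if policies are also required to be stationary, deterministic, or both.
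\end{theorem}

Since $J^*$ is computable in polynomial time, the threshold in \eqref{eq:lift} has two roles. It enlarges the policy class, and it makes optimization over that class tractable.

\section{Numerical Results}
Table~\ref{tab} evaluates the upper bounds above; it involves no simulation. It lists the number of thresholds that each bound needs in order to certify a ratio of $1.1$ for all MDPs with $J^*\ge1$. The last row uses \eqref{eq:upper} with $\kappa=0.18$, for which $\Phi(\kappa)<1.091$, and the least $m$ with $He^{-\kappa(m-2)}\le0.009$. Its guarantee holds on average over the shift, and hence for some shift in each MDP.

\begin{table}[ht]
\centering
\begin{tabular}{lrrr}
\toprule
 & $\gamma=0.99$ & $\gamma=0.999$ & $\gamma=0.9999$\\
\midrule
Uniform grid, Proposition 1 of \citep{yuying} & 20{,}791 & 209{,}791 & 2{,}099{,}791\\
Uniform grid, Proposition \ref{prop:add} & 951 & 9{,}501 & 95{,}001\\
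Geometric grid, Theorem \ref{thm:grid} & 54 & 67 & 80\\
\bottomrule
\end{tabular}
\caption{Sufficient numbers of memory states for $\lambda=1$ and $\alpha=0.05$.}\label{tab}
\end{table}

\section{Conclusions}
We showed that near-optimal control under a mean-CVaR ECRM takes on the order of $\log H$ memory states in the worst case. Below that order, memory does not improve on the guarantee of risk-neutral planning, and without memory that guarantee is also computationally optimal. Our tradeoff is exact for threshold sets. For arbitrary controllers with $\alpha$ and $\kappa$ fixed, it is determined only up to the constant $c_0$, which we have not optimized. The exact curve in that case remains open, as does the approximability of $J_m^*$ for fixed $m\ge2$.

\appendix
\section{Omitted Proofs in Section \ref{sec:pre}}\label{app:pre}
\begin{proof}[Proof of Proposition~\ref{prop:basic}]
Problem \eqref{eq:lift} is a finite discounted MDP on $\mathcal S\cup(\mathcal S\times\cH)$, where the first copy of $\mathcal S$ is used only at time~$1$. It has a deterministic stationary optimal policy, which linear programming finds \citep{puterman}. This policy is an $|\cH|$-state controller. Since $\eta_t$ is $\cF_{t-1}$-measurable, \eqref{eq:RU} shows that its objective \eqref{eq:J} is at most $\widehat J_{\cH}$.

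Conversely, suppose that $\cH$ contains all values of $C$. Any policy $\pi$ can be extended by letting $\eta_t$ be the conditional Value-at-Risk of $c_t$. This gives $\widehat J_{\cH}\le J^\pi$.

Finally, let $V^*$ be the risk-neutral optimal value. By \eqref{eq:L}, $V^*\le J^*$, and a risk-neutral optimal policy has $J^\pi\le LV^*$. Since $\psi_0(c)=Lc$, we also have $\widehat J_{\{0\}}\le LV^*$.
\end{proof}

\section{Omitted Proofs in Section \ref{sec:main}}\label{app:main}
Several proofs use the following \emph{ladder} with parameters $(\kappa,m,n)$, where $m$ and $n$ are positive integers:
\begin{equation}\label{eq:ladder}
N=nm,\quad h=\frac\kappa n,\quad\sigma_i=e^{(i-N)h},\quad b=\frac N{\sum_{i}1/\sigma_i},\quad\nu_i=\frac b{N\sigma_i}\qquad(i\in[N]).
\end{equation}
Then $\nu$ is a probability distribution, $b\in[e^{-\kappa m},1]$, and $\sum_i\nu_i\sigma_if_i=\frac bN\sum_if_i$ for any numbers $f_i$.

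\begin{proof}[Proof of Lemma~\ref{lem:round}]
Let $v$ be the Value-at-Risk of $Z$. If $v=0$, take $\eta=0$. Otherwise put $Y=\min\{Z,v\}$, $q=\E Y/v\in[\alpha,1]$ and $\beta=\alpha/q$. Then $\varrho(Z)=\E\psi_v(Z)\ge(\lambda+(1-\lambda)q)v$. For $0\le\eta\le v$,
\[
[Z-\eta]_+-[Z-v]_+=[Y-\eta]_+\le(1-\eta/v)Y .
\]
For $\eta\ge v$, the left side is at most zero. Therefore
\begin{equation}\label{eq:loss}
\E\psi_\eta(Z)-\varrho(Z)\le\lambda v\,\ell_\beta(\eta/v),\qquad
\ell_\beta(x):=\begin{cases}x-1,&x\ge1,\\(1/\beta-1)(1-x),&0\le x\le1.\end{cases}
\end{equation}
The neighbors of $v$ in $\mathcal G_u$ are $ve^s$ and $ve^{s-\kappa}$, with $s$ uniform on $[0,\kappa)$. By \eqref{eq:integral}, the better of the two has expected excess at most $\lambda v(\phi_\beta(\kappa)-1)\le(\Phi(\kappa)-1)\varrho(Z)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:grid}]
\emph{Upper bound.} Replacing a point $\eta>1$ of $\mathcal G_u$ by $1\in\cH_u$ does not increase $\psi_\eta$ on $[0,1]$. Replacing a point below $\min\cH_u$ by $\min\cH_u$ increases it by at most $\lambda e^{-\kappa(m-2)}$. Take a policy attaining $J^*$, and let $\eta_t\in\cH_u$ minimize $\E[\psi_\eta(c_t)|\cF_{t-1}]$. This is feasible in \eqref{eq:lift}. Applying Lemma~\ref{lem:round} to each conditional law and summing over $t$ proves \eqref{eq:upper}.

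In a regime $\kappa<\infty$, apply \eqref{eq:upper} with any $\kappa'>\kappa$. The additive term tends to zero, so $\limsup\widehat R_m\le\Phi(\kappa')$, and we let $\kappa'\downarrow\kappa$. For $\kappa=\infty$, use $\widehat R_m\le L$.

\emph{Lower bound.} The case $\kappa=0$ is trivial. Fix $0<\kappa'<\kappa$, $q\in(\alpha,1]$, $\beta=\alpha/q$ and $n$, and take the ladder $(\kappa',m,n)$. Consider an MDP without decisions that repeats three steps. A start state leads to a state $i\sim\nu$. That state leads to a state of cost $\sigma_i$ with probability $q$, and to a state of cost zero otherwise. The process then returns to the start. All other costs are zero. With $D=\gamma^2/(1-\gamma^3)\ge\gamma^2H/3$, we have $J^*=D(\lambda+(1-\lambda)q)b$, which tends to infinity in regime $\kappa$. For these two-point laws, \eqref{eq:loss} is an equality with $v=\sigma_i$. Thus
\[
\widehat J_{\cH}-J^*\ge D\lambda b\cdot\frac1N\sum_i\min_{\eta\in\cH}\ell_\beta(\eta/\sigma_i).
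\]
Let $s^*$ be the crossing point in \eqref{eq:integral} for $\kappa'$. Put $\tau=e^{s^*}-1<1/\beta-1$ and $f(s)=[\tau-\ell_\beta(e^s)]_+$. The function $f$ is unimodal, has maximum $\tau$, and is supported on $[s^*-\kappa',s^*]$. By \eqref{eq:integral}, its integral is $\kappa'(\tau-\phi_\beta(\kappa')+1)$. The sum of a nonnegative unimodal function over points with spacing $h$ is at most its integral divided by $h$, plus its maximum. The threshold $\eta=0$ has loss $1/\beta-1>\tau$. So for $|\cH|\le m$,
\[
\frac1N\sum_i\min_{\eta\in\cH}\ell_\beta(\eta/\sigma_i)\ge\tau-\frac1N\sum_{\eta\in\cH\setminus\{0\}}\sum_if\Big(\log\frac\eta{\sigma_i}\Big)\ge\phi_\beta(\kappa')-1-\frac\tau n .
\]
Divide by $J^*$ and pass to the limit in the regime. Then let $n\to\infty$, take the supremum over $q$, and let $\kappa'\uparrow\kappa$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:gadget}]
In both constructions below, the contexts are the indices of a ladder \eqref{eq:ladder}, and the plan has risk $\sigma_i$ in context $i$. Its mean risk is then the number $b$ in \eqref{eq:ladder}.

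\emph{Step 1: one shared outcome.} Take the ladder $(\min\{\kappa,1\},m,2)$ and put $\mu=\min\{1,(1-\beta)/\beta\}\ge1-\beta$. With probability $\beta$, context $i$ leads to an outcome with forced cost $\sigma_i$ and no rebate. Otherwise it leads to an outcome shared by all contexts. There one chooses a cost $c\in\{\sigma_1,\dots,\sigma_N\}$ and receives the rebate $\mu c/(2(1-\beta))\le c/\beta$. The risk is $\sigma_i+\mu[c-\sigma_i]_+$, so the gain is
\begin{equation}\label{eq:shared}
\frac\mu2c-\sigma_i-\mu[c-\sigma_i]_+=\Big(\frac\mu2-1\Big)\sigma_i-\frac\mu2|c-\sigma_i| .
\end{equation}
The plan chooses $c=\sigma_i$. Any $m$ rules miss this choice in at least half of the $2m$ contexts, and there $|c-\sigma_i|\ge(1-e^{-h})\sigma_i\ge h\sigma_i/2$. The regret is at least $\mu hb/8$, which gives
\begin{equation}\label{eq:A}
\Gamma(\beta,\kappa)-1\ge(1-\beta)\min\{\kappa,1\}/16 .
\end{equation}

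\emph{Step 2: one outcome per scale.} Take the ladder $(\kappa,m,n)$, a number $w\in[1,1/\beta)$, and $W=w/(1-\beta w)$. Let $K\ge1$ be an integer with $\sum_{k\ge K}We^{-kh}\le1$. Set $p_k=\beta We^{-kh}$ for $k\ge K$. For $1\le k<K$, set $p_k=0$ in the \emph{sparse} variant and $p_k=\beta$ in the \emph{dense} variant. Put
\[
p_0=1-\sum_{1\le k<K}p_ke^{kh}-\sum_{k\ge K}p_k,
\]
and assume $p_0\ge\beta$. Context $i$ leads to outcome $y_{i+k}$ with probability $p_k$ for $0\le k\le N-i$, and to a null outcome otherwise. At $y_j$ one either passes, with no cost or rebate, or pays $\sigma_j$ and receives $w\sigma_j$. In context $i$, the plan pays only at $y_i$. Its risk there is $\sigma_i$, and its mean rebate is $\bar r=wp_0b$.

Identify a rule with the set $B\subseteq[N]$ where it pays. The empty rule has gain zero. For any other rule, let $j=\max B$ and consider context $i$. The outcomes $y_{i+k}$ with $k<K$ contribute an expected rebate of at most $w\sigma_i\sum_{k<K}p_ke^{kh}\le w\sigma_i$. There are three cases.
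\begin{itemize}
\item If $j<i$, the gain is zero.
\item If $j\ge i+K$, let $n'\ge1$ count the elements of $B$ that are at least $i+K$. The event $F$ of reaching one of them has probability at most $\beta$. Hence the cost $Z$ has $\CVaR_\beta(Z)\ge\E[Z\mathbf 1_F]/\beta=n'W\sigma_i$. The gain is at most
\[
\sigma_i(w+n'w\beta W-n'W)=\sigma_iw(1-n')\le0 .
\]
\item If $j=i+k$ with $0\le k<K$, the gain is at most $\chi_k\sigma_i$. In the sparse variant we may take $\chi_k=wp_0$. In the dense variant, the largest cost $\sigma_j$ has probability at least $\beta$, so the risk is $\sigma_j$ and we may take $\chi_k=[w-e^{kh}]_+$.
\end{itemize}
Bounding the best of $m$ gains by the sum of their positive parts gives $g_m\le\frac bNm\sum_{k<K}\chi_k$. Since $\Gamma\ge1$ by Step 1, we obtain
\begin{equation}\label{eq:B}
\Gamma(\beta,\kappa)\ge wp_0-\frac1n\sum_{k<K}\chi_k .
\end{equation}

\emph{Step 3: proof of (b).} Let $\kappa\ge1$ and $n=\lceil\kappa\rceil$, so that $1/2\le h\le1$. For $0<\delta\le\min\{1,(1-\beta)/\beta\}$, use the sparse variant with $K=\lceil h^{-1}\log(3W/\delta)\rceil$. Then $\sum_{k\ge K}We^{-kh}\le3We^{-Kh}\le\delta$, so $p_0\ge1-\beta\delta\ge\beta$. Also $Kh\le\log(9W/\delta)$. By \eqref{eq:B},
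\begin{equation}\label{eq:sparse}
\Gamma(\beta,\kappa)\ge(1-\beta\delta)\,w\Big(1-\frac{\log(9W/\delta)}\kappa\Big).
\end{equation}
Let $\kappa\to\infty$, and then $\delta\to0$ and $w\uparrow1/\beta$.

\emph{Step 4: proof of (c).} Fix $n$ and put $w=e^\kappa$. Choose $K\ge n$ with $\sum_{k\ge K}2we^{-kh}\le1$. This choice does not depend on $\beta$. As $\beta\to0$, eventually $W\le2w$, and $p_0\to1$ in the dense variant. By \eqref{eq:B},
\[
\liminf_{\beta\to0}\Gamma(\beta,\kappa)\ge e^\kappa-\frac1n\sum_{k<n}(e^\kappa-e^{k\kappa/n})=\frac1n\sum_{k<n}e^{k\kappa/n}.
\]
The right side tends to $(e^\kappa-1)/\kappa$ as $n\to\infty$.

\emph{Step 5: proof of (a).} Write $\phi=\phi_\beta(\kappa)$. Suppose first that $\phi\ge220$, which forces $\beta\le1/2$ and $\kappa\ge4$. Take $\delta=1$ and $w=\min\{1/(2\beta),e^{\kappa-4}\}$, and put $t=\kappa-\log w-3\ge1$. Since $W\le2w$ and $\log18<3$, \eqref{eq:sparse} gives $\Gamma\ge wt/(2\kappa)$. If $w=e^{\kappa-4}$, then $\phi\le e^\kappa/\kappa\le55wt/\kappa$. If $w=1/(2\beta)$, then
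\[
\phi\le\frac{2w}\kappa\log\Big(1+\frac{e^{t+3}}2\Big)\le\frac{2w(t+3)}\kappa\le\frac{8wt}\kappa .
\]
In both cases $\Gamma\ge\phi/110$, so $\Gamma-1\ge\phi/220$.

Now suppose that $\phi<220$. We claim that $\phi-1\le440(1-\beta)\min\{\kappa,1\}$. For $\kappa\le1$, bound the minimum in \eqref{eq:integral} by the average of its two terms with weights $1-\beta$ and $\beta$. This gives $\phi-1\le(1-\beta)(e^\kappa-1)\le2(1-\beta)\kappa$. For $\kappa>1$, use $\phi\le1/\beta$ if $\beta\ge1/2$, and $\phi<220$ otherwise. The claim and \eqref{eq:A} give $\Gamma-1\ge(\phi-1)/7040$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:add}]
Let $\eta_-\le v\le\eta_+$ be the neighbors of a Value-at-Risk $v$ in the uniform grid with $m$ points. There is no loss if $v=0$. Otherwise, by \eqref{eq:loss}, the better neighbor has excess at most
\[
\lambda\min\Big\{\eta_+-v,\ \frac{1-\alpha}\alpha(v-\eta_-)\Big\}\le\lambda(1-\alpha)(\eta_+-\eta_-).
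\]
Summing over time, as in Theorem~\ref{thm:grid}, gives the upper bound.

For the lower bound, put $\mu=\min\{1,(1-\alpha)/\alpha\}$, $w=1-\lambda+\lambda\mu/(2(1-\alpha))\le1$, and $\sigma_i=i/(8m)$ for $i\in[2m]$. The MDP repeats a cycle of five states. The first leads to a uniformly random context $i$, and both cost nothing. With probability $\alpha$, the third state has forced cost $\sigma_i$ and is followed by two cost-free states. Otherwise the third state is shared by all contexts and offers any cost $c\in\{\sigma_1,\dots,\sigma_{2m}\}$. It is followed by a cost-free state that records $c$, and then by a state of cost $w(1/4-c)/\gamma^2\in[0,1]$.

As in \eqref{eq:shared}, the cycle contributes a constant depending on $i$, plus $\lambda\mu|c-\sigma_i|/2$, when discounted to its third step. Any $m$ choices of $c$ lose at least $\lambda\mu/(32m)$ on average against the choice $c=\sigma_i$. The concavity argument of Lemma~\ref{lem:amp}(a) extends this bound to every $m$-state controller in every cycle. The cycles have total discount weight $\gamma^2/(1-\gamma^5)\ge H/20$, and $\mu\ge1-\alpha$.
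\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
A Label Cover instance consists of a bipartite graph $(\mathcal U,\mathcal V,\mathcal E)$, an alphabet $\Sigma$, and maps $f_e:\Sigma\to\Sigma$ for $e\in\mathcal E$. A labeling $l$ satisfies $e=(u,v)$ if $f_e(l(u))=l(v)$. We use the following consequence of the PCP and parallel repetition theorems \citep{almss,raz}. For every $\delta>0$ there is an alphabet $\Sigma$ for which it is NP-hard to distinguish instances where some labeling satisfies all edges (YES) from instances where no labeling satisfies more than a fraction $\delta$ (NO). Testing several edges at one vertex and decoding from short lists are familiar from hardness proofs for covering problems \citep{feige}.

\emph{Construction.} Choose a rational $\xi\in(0,1/2]$ so small that
\[
w:=L-\xi,\quad R:=\frac w{1+L\xi}\qquad\text{satisfy}\qquad R\ge1,\quad\frac{1-\xi}{1/R+\xi}>L-\epsilon .
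\]
Put $k=\lceil2/\alpha\rceil$, $\Lambda=\lceil2L/(\alpha\xi^2)\rceil$ and $\delta=\xi/(Lk^2\Lambda^2)$, and take the corresponding $\Sigma$. Define $\zeta\in(0,1)$ by $(1-\zeta)\alpha/|\Sigma|=\zeta\xi$. Let $\mu$ be the law of the $\mathcal U$-endpoint of a uniform edge.

The outcomes are the pairs $(u,l)\in\mathcal U\times\Sigma$ and a null outcome. At a pair, one either passes, or pays $1$ and receives the rebate $w$. There are two kinds of context.
\begin{itemize}
\item With probability $1-\zeta$, the context is an \emph{audit}. It leads to $(u,l)$ with probability $\alpha\mu(u)/|\Sigma|$, and to the null outcome otherwise.
\item With probability $\zeta$, the context is a \emph{test}. It consists of the $\mathcal V$-endpoint $v$ of a uniform edge and $k$ independent uniform edges $e_i=(u_i,v)$ at $v$. One may select the null outcome. Alternatively, one selects labels with $f_{e_1}(l_1)=\dots=f_{e_k}(l_k)$, and the outcome is $(u_i,l_i)$ for a uniform $i\in[k]$.
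\end{itemize}
Set $b=\zeta(1+L\xi)$ and $\bar r=w\zeta(1+\xi)\le Lb$. Since $L\alpha\le1$, we have $b=\zeta+(1-\zeta)L\alpha/|\Sigma|\le1$. Apply the construction of Lemma~\ref{lem:amp} with these numbers and with $\xi$ in place of $\epsilon$. All parameters, including the number of rounds and a rational $\gamma$, are independent of the graph. The reduction therefore takes polynomial time.

\emph{YES instances.} Take a satisfying labeling. Select its labels in every test, and pay exactly at the pairs $(u,l(u))$. A test then has cost $1$ with certainty. The audit has cost $1$ with probability $\alpha/|\Sigma|\le\alpha$. By \eqref{eq:L}, this plan has mean risk $b$ and mean rebate $\bar r$. It uses one rule, so Lemma~\ref{lem:amp}(b) gives $J_1^*\le2L(1/R+\xi)$. The policy achieving this bound is deterministic and stationary.

\emph{NO instances.} Fix a rule. Let $B_u$ be the set of labels at which it pays for $u$, and let $\bar n=\E_{u\sim\mu}|B_u|$. By \eqref{eq:L}, the audit contributes
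\[
-(1-\zeta)(L-w)\alpha\bar n/|\Sigma|=-\zeta\xi^2\bar n
\]
to the average gain. The gain in a test is at most $L$. It is at most zero unless some allowed selection has $l_i\in B_{u_i}$ for more than $\alpha k$ indices.

Call $u$ \emph{heavy} if $|B_u|>\Lambda$, and \emph{light} otherwise. Since $\alpha k/2\ge1$, a test with positive gain has one of two properties:
\begin{enumerate}
\item at least $\alpha k/2$ of the indices have $u_i$ heavy;
\item there are $i\ne j$ with $u_i,u_j$ light and $f_{e_i}(B_{u_i})\cap f_{e_j}(B_{u_j})\ne\emptyset$.
\end{enumerate}
Each $u_i$ has law $\mu$, so Markov's inequality bounds the probability of the first property by $2\bar n/(\alpha\Lambda)$.

Let $\tau$ be the probability of the second property for a fixed pair $i\ne j$. Label each $u$ by a uniform element of $B_u$. Independently, for each $v$, draw a uniform edge $e'=(u',v)$ and a fresh uniform $l'\in B_{u'}$, and label $v$ by $f_{e'}(l')$. Use arbitrary labels when a set is empty. This labeling satisfies a uniform edge with probability at least $\tau/\Lambda^2$. Hence $\tau\le\Lambda^2\delta$.

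The average gain of the rule is therefore at most
\[
\zeta\Big(\frac{2L\bar n}{\alpha\Lambda}+Lk^2\Lambda^2\delta-\xi^2\bar n\Big)\le\zeta\xi\le w\zeta\xi=\bar r-Rb .
\]
Thus $g_1\le\bar r-Rb$, and Lemma~\ref{lem:amp}(a) gives $J_1^*\ge2L(1-\xi)$, even for randomized nonstationary policies. The ratio of the NO bound to the YES bound exceeds $L-\epsilon$.
\end{proof}

\end{document}
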